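# Optimal Local Weights for Gibbs Sampling from Noise Vanishing Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locally-weighted sampler of Maire and Vandekerkhove selects one of $n$ Markov kernels with probabilities that depend on the current state. We determine the best such probabilities for Gibbs updates along fixed directions, when the target is a distribution on a smooth submanifold in general position, blurred by vanishing Gaussian noise. The largest spectral gap and the smallest asymptotic variance over all measurable weight functions are identified to leading order. If the submanifold is a curve, one weight function is optimal for the gap and for every test function, whatever the distribution on the curve. For coordinate updates it is proportional to $\sin 2\theta_i$, where $\theta_i$ is the angle between the curve and the $i$-th axis. In particular, the best aligned kernel never receives more than half of the weight.

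## 1 Introduction

The cost of a Markov chain Monte Carlo (MCMC) algorithm built from several kernels depends on how often each kernel is used. Constant selection probabilities can be tuned to the global correlation structure of the target. They cannot follow a structure that changes from place to place, as happens when the mass lies close to a curved set $\mathsf Z\subset\mathbb R^d$ of low dimension. A basic model of this situation is the *noise vanishing distribution* $\pi_\sigma$, the law of $X=Z+\sigma\zeta$, where $Z$ takes values in $\mathsf Z$ and $\sigma\downarrow0$.

Maire and Vandekerkhove [12] proposed to sample such targets with a state-dependent selection probability $\varpi(x)$, corrected by an accept-reject step. They proved a gain of $d/2$ over the random-scan Gibbs sampler for a noise-free discrete path that runs parallel to the coordinate axes. Beyond that example, they left the optimal choice of $\varpi$ open and suggested a heuristic one.

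In this paper we ask which weight function is best when $\mathsf Z$ is smooth and is not parallel to the available directions. The following example shows that favouring the kernel best aligned with $\mathsf Z$ is not the answer.

**Example 1.** Let $\mathsf Z$ be a closed arc of the unit circle inside the open first quadrant, almost horizontal at one end and almost vertical at the other. Let $P_1,P_2$ be the coordinate Gibbs kernels. It is tempting to prefer $P_1$ at the first end and $P_2$ at the second. However, a second consecutive use of the same kernel achieves nothing, so the chain travels only by alternating. We shall see that weights $(w_1,w_2)$ give it the local diffusivity $\sigma^2w_1w_2/(\tau_1\tau_2)^2$, where $\tau$ is the unit tangent. The weights $(1/2,1/2)$ are therefore optimal everywhere.

In higher dimension the optimum does depend on the state. For coordinate updates near a curve making angles $\theta_i(z)\in(0,\pi/2]$ with the axes, it is

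$$w_i^\star(z)=\frac{\sin2\theta_i(z)}{\sum_{j=1}^d\sin2\theta_j(z)}.\tag{1}$$

Our main results are Propositions 3 and 4. The first gives the optimal spectral gap and asymptotic variance for submanifolds of any dimension and any spanning family of directions in general position. The second solves the optimization explicitly for curves. In both, the competing weights are arbitrary: they may depend on $\sigma$, vanish, or vary on the scale of the noise. We then show that the heuristic of [12], applied to Gibbs kernels, is worse than the uniform scan in high dimension. We also show that Metropolis–Hastings updates can improve on our optimum by at most a factor $O(\log n)$.

**Notation.** The simplex of probability vectors in $\mathbb R^n$ is $\Delta_{n-1}$. For $w\in\Delta_{n-1}$ and $\epsilon\in(0,1)$, put $w_i^\epsilon=(1-\epsilon)w_i+\epsilon/n$. For a $\pi_\sigma$-reversible kernel $K$, we write $\mathcal E_K(h)=\langle h,(I-K)h\rangle$ for its Dirichlet form, $\mathrm{Gap}(K)$ for its absolute spectral gap and $\mathrm{var}(K,f)\in[0,\infty]$ for the asymptotic variance of $f$. The spectral theorem gives (see [10])

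$$\mathrm{Gap}(K)\le\inf_h\frac{\mathcal E_K(h)}{\mathrm{var}_{\pi_\sigma}h},\qquad \mathrm{var}(K,f)=2\sup_h\{2\,\mathrm{cov}_{\pi_\sigma}(f,h)-\mathcal E_K(h)\}-\mathrm{var}_{\pi_\sigma}f.\tag{2}$$

The first relation is an equality if $K$ is positive semidefinite. In both, $h$ may be restricted to bounded functions. Limits are taken as $\sigma\downarrow0$ unless stated otherwise, and $0/0=0$.

## 2 Related work

Three lines of work are relevant: the tuning of random scans, samplers on concentrated targets, and optimal design.

Constant selection probabilities were optimized by Levine and Casella [11]. For Gaussian targets, Chimisov, Łatuszyński and Roberts [4] extended the spectral gap formula of Amit [1] to non-uniform scans and maximized it. Power [13] obtained contraction rates for non-uniform scans under log-concavity. He also gave a first-order condition for the optimal Gaussian scan and solved a nearly singular random-intercept model explicitly. For a straight line, (1) is the nearly singular limit of that condition. What we add is the treatment of curved, non-log-concave targets, and optimality among all state-dependent weights.

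Gerencsér [9] found the order of the mixing time of a Gibbs sampler concentrated near the diagonal of a square. The closest work in spirit is by Beskos, Roberts, Thiery and Pillai [3]. They proved a diffusion limit for random walk Metropolis near an affine subspace, optimized a step size that depends on the position along it, and conjectured a curved version. We use convergence of Dirichlet forms, following the usual scheme of Γ-convergence [6], because it requires no regularity of the competing weights.

The limiting optimization problems have classical relatives. The pointwise problem on a curve is a $c$-optimal design problem, and we solve it by Elfving's argument [8]. The formula for the optimal variance is a minimal flow problem of the type introduced by Beckmann [2]. Maximizing the spectral gap of a diffusion over its metric is studied in [5].

## 3 Locally-weighted aggregation of Gibbs kernels

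Let $\mathsf Z\subset\mathbb R^d$ be a compact connected smooth submanifold of dimension $k$, $1\le k<d$, possibly with boundary. Let $\mu$ be a probability on $\mathsf Z$ with a continuous positive density $\rho$. Take independent $Z\sim\mu$ and $\zeta\sim\mathcal N(0,I_d)$, and let $\pi_\sigma$ denote both the law and the density of $X=Z+\sigma\zeta$.

Fix pairwise non-parallel unit vectors $e_1,\dots,e_n$ spanning $\mathbb R^d$. Write $\partial_i$ for the derivative along $e_i$, $\Pi_i=I-e_ie_i^T$, and $\kappa>0$ for the smallest eigenvalue of $\sum_ie_ie_i^T$. The Gibbs kernel $P_i(x,\cdot)$ is $\pi_\sigma$ conditioned on the line $x+\mathbb Re_i$. We speak of the *coordinate case* when $(e_i)$ is the standard basis.

Given a Borel function $\varpi:\mathbb R^d\to\Delta_{n-1}$, the kernel $P_\varpi^*$ of [12, Algorithm 1] draws $i\sim\varpi(x)$, proposes $y\sim P_i(x,\cdot)$, and accepts with probability $1\wedge\varpi_i(y)/\varpi_i(x)$. It is $\pi_\sigma$-reversible. Let $(Z^i,\zeta^i)$ be a conditionally independent copy of $(Z,\zeta)$ given $\Pi_iX$, and put $X^i=Z^i+\sigma\zeta^i$. The Dirichlet form of $P_\varpi^*$ is

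$$\mathcal E_\varpi(h)=\frac12\sum_i\mathbb E\Big[\big(\varpi_i(X)\wedge\varpi_i(X^i)\big)\big(h(X)-h(X^i)\big)^2\Big].\tag{3}$$

Arbitrary weights are controlled by the next inequality, which holds for any target with a positive density.

**Proposition 1.** *The kernel $P_\varpi^*$ is positive semidefinite, and for every square integrable $h$,*

$$\mathcal E_\varpi(h)\le\sum_i\mathbb E\big[\varpi_i(X)\,\mathrm{var}(h(X)\mid\Pi_iX)\big].\tag{4}$$

*Proof.* With $B_t=\{\varpi_i>t\}$ we have $\varpi_i(x)\wedge\varpi_i(y)=\int_0^1\mathbf 1_{B_t}(x)\mathbf 1_{B_t}(y)\,dt$. Since $P_i$ is an orthogonal projection, accepted moves along $e_i$ contribute $\int_0^1\|P_i(h\mathbf 1_{B_t})\|^2dt\ge0$ to $\langle h,P_\varpi^*h\rangle$. Rejections also contribute a nonnegative term.

Now let $\nu$ be the conditional law on a line parallel to $e_i$, and centre $h$ under $\nu$. Then

$$\frac12\iint_{B_t\times B_t}(h(x)-h(y))^2\,\nu(dx)\nu(dy)=\nu(B_t)\int_{B_t}h^2d\nu-\Big(\int_{B_t}h\,d\nu\Big)^2\le\nu(B_t)\,\mathrm{var}_\nu h.$$

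Integrate over $t$ and over the lines, and sum over $i$. ∎

**Remark 1.** For a Gaussian target and coordinate updates, the gap of a random scan is attained by a linear function [4, Theorem 3], whose conditional variances are constant. By (4), the gap of $P_\varpi^*$ is then at most that of the constant weights $\mathbb E\varpi(X)$. Local weights thus never improve on the best constant ones for the gap of a Gaussian target.

## 4 Analysis of the noise vanishing limit

Let $T_z$ be the tangent space at $z$ and $N_z$ the orthogonal projection onto $T_z^\perp$. Let $\theta_i(z)\in[0,\pi/2]$ be the angle between $e_i$ and $T_z$, and put $s_i(z)=|N_ze_i|=\sin\theta_i(z)$. A *crossing* is a pair of distinct points $z,z'\in\mathsf Z$ with $\Pi_iz=\Pi_iz'$ for some $i$. We assume throughout that:

- **(A1)** no $e_i$ is tangent to $\mathsf Z$, that is, all $s_i$ are positive on $\mathsf Z$;
- **(A2)** there are finitely many crossings.

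If $d\ge2k+1$, these conditions hold for almost every choice of directions (Lemma 5).

**The limiting form.** For $w\in\Delta_{n-1}$ and $p\in T_z$, define

$$A_w(z,p)=\inf_{b\perp T_z}\sum_i\frac{w_i}{s_i(z)^2}\langle p+b,e_i\rangle^2.$$

This is a quadratic form in $p$. Directly from the definition,

$$\kappa\,|p|^2\min_iw_i\le A_w(z,p)\le\frac{|p|^2}{\min_is_i(z)^2},\qquad \frac{A_{w^\epsilon}(z,p)}{1-\epsilon}\downarrow A_w(z,p)\quad(\epsilon\downarrow0).\tag{5}$$

For $c\in\mathbb R^n$ put $J(c)=\sum_ic_ie_i$ and $R_w(z,c)=\sum_is_i(z)^2c_i^2/w_i$. Call $c$ *tangent* at $z$ if $J(c)\in T_z$. In that case $\langle J(c),p\rangle=\sum_ic_i\langle p+b,e_i\rangle$ for every $b\perp T_z$, and completing squares gives

$$A_w(z,p)\ge2\langle J(c),p\rangle-R_w(z,c).\tag{6}$$

If all $w_i$ are positive, the minimizer $b$ is unique and linear in $p$. Equality then holds in (6) for

$$c_i=w_i\langle p+b,e_i\rangle/s_i(z)^2.\tag{7}$$

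This $c$ is tangent by the first-order condition for $b$, and $J(c)=\frac12\nabla_pA_w(z,p)$.

Let $\mathcal H$ be the Sobolev space $H^1(\mathsf Z)$ if $k\ge2$. If $k=1$, let it be the subspace of functions with $F(z)=F(z')$ at every crossing. Let $\mathcal W$ be the set of Borel maps $\mathsf Z\to\Delta_{n-1}$, which is weakly compact in $L^2(\mu)$. A *test function* is a Borel function $f$ such that $f(X)\to f(Z)$ in $L^2$, for instance a continuous function of polynomial growth. For $w\in\mathcal W$, set $\mathcal D_w(F)=\int A_{w(z)}(z,\nabla_{\mathsf Z}F(z))\,\mu(dz)$ and

$$\lambda(w)=\inf_{F\in\mathcal H,\ \mathrm{var}_\mu F=1}\mathcal D_w(F),\qquad V(w,f)=2\sup_{F\in\mathcal H}\{2\,\mathrm{cov}_\mu(f,F)-\mathcal D_w(F)\}.$$

By (5),

$$\lambda(w^\epsilon)\ge(1-\epsilon)\lambda(w),\qquad (1-\epsilon)V(w^\epsilon,f)\le V(w,f).\tag{8}$$

We say that weights $\varpi^\sigma$ *implement* $w$ if all $\varpi_i^\sigma$ are bounded below by a constant $\delta>0$ and $\varpi^\sigma(X)\to w(Z)$ in probability. Every $w$ that is bounded away from zero is implemented by $\mathbb E[w(Z)\mid X=x]$ (Lemma 1). If $w$ is also continuous, one may simply evaluate it at a point of $\mathsf Z$ nearest to $x$. We write $\bar\varpi^\sigma(z)=\mathbb E\,\varpi^\sigma(z+\sigma\zeta)$ for the local average of $\varpi^\sigma$.

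**Proposition 2.** *Let $\varpi^\sigma$ be weight functions, let $f$ be a test function, and let $\sigma\downarrow0$ along any sequence.*

*(a) If $\bar\varpi^\sigma\to w$ weakly in $L^2(\mu)$, then*

$$\limsup\sigma^{-2}\mathrm{Gap}(P^*_{\varpi^\sigma})\le\lambda(w),\qquad\liminf\sigma^2\mathrm{var}(P^*_{\varpi^\sigma},f)\ge V(w,f).$$

*(b) If $\varpi^\sigma$ implements $w$, then*

$$\sigma^{-2}\mathrm{Gap}(P^*_{\varpi^\sigma})\to\lambda(w)\in(0,\infty),\qquad\sigma^2\mathrm{var}(P^*_{\varpi^\sigma},f)\to V(w,f)<\infty.$$

**The optimum.** A *flow* for $f$ is a field $c\in L^2(\mu;\mathbb R^n)$ that is tangent almost everywhere and satisfies

$$\int\langle J(c),\nabla_{\mathsf Z}F\rangle\,d\mu=\mathrm{cov}_\mu(f,F)\qquad\text{for all }F\in\mathcal H.$$

**Proposition 3.** *With $\varpi$ ranging, for each $\sigma$, over all Borel weight functions,*

$$\sigma^{-2}\sup_\varpi\mathrm{Gap}(P_\varpi^*)\to\lambda^\star:=\max_{w\in\mathcal W}\lambda(w),\qquad\sigma^2\inf_\varpi\mathrm{var}(P_\varpi^*,f)\to V^\star(f):=\min_{w\in\mathcal W}V(w,f).$$

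*Moreover,*

$$V^\star(f)=2\min_{c\text{ flow for }f}\int\Big(\sum_is_i|c_i|\Big)^2d\mu.\tag{9}$$

*If $c$ attains this minimum, then $w_i\propto s_i|c_i|$, chosen arbitrarily where $c=0$, attains $V^\star(f)$.*

The proofs are in Sections 9.1 and 9.2. By (8) and Proposition 2(b), implementing $w^\epsilon$ for an optimal $w$ achieves the optimum up to a factor $1-\epsilon$. Hence the position of the state across the noise layer is of no use, to leading order, in choosing the kernel.

**Remark 2.** A weight above $1/2$ is wasteful for every $k$. Let $w$ be positive with $w_1>1/2$, and define $w_1'=1/2$ and $w_j'=w_j/(2-2w_1)$ for $j>1$. If $c$ is tangent, then $\sum_ic_iN_ze_i=0$, so

$$a:=s_1^2c_1^2\le\Big(\sum_{j>1}s_j|c_j|\Big)^2\le(1-w_1)\sum_{j>1}\frac{s_j^2c_j^2}{w_j}=:B.$$

It follows that

$$R_w=\frac a{w_1}+\frac B{1-w_1}\ge\frac{a+B}{2w_1(1-w_1)}=\frac{R_{w'}}{4w_1(1-w_1)}.$$

By (6) and (7), $A_w\le4w_1(1-w_1)A_{w'}$. The local diffusivity thus tends to zero as $w_1\to1$, however well $e_1$ is aligned with $\mathsf Z$.

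## 5 The optimal selection probability function on a curve

The weights in Proposition 3 depend on $f$ through the flow. On a curve the flow has only one possible direction, up to sign, and this dependence disappears.

Let $k=1$, let $\tau(z)$ be a unit tangent, and let $c^\star(z)$ solve the linear program

$$\beta(z)=\min\Big\{\sum_is_i(z)|c_i|\ :\ \sum_ic_ie_i=\tau(z)\Big\}.$$

Some solution is supported on one of the finitely many bases contained in $\{e_i\}$. We may therefore take $c^\star$ Borel, with at most $d$ nonzero entries. Put $w_i^\star=s_i|c_i^\star|/\beta$. In the coordinate case $c^\star=\tau$, and $w^\star$ is the continuous function (1).

**Proposition 4.** *Let $k=1$.*

*(a) For every $w\in\Delta_{n-1}$, $z\in\mathsf Z$ and $p\in T_z$,*

$$A_w(z,p)\le A_{w^\star(z)}(z,p)=|p|^2/\beta(z)^2.$$

*Consequently, if $\varpi^\sigma$ implements $(w^\star)^\epsilon$, then for every test function with $\mathrm{var}_\mu f>0$,*

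$$\lim_{\sigma\downarrow0}\frac{\mathrm{Gap}(P^*_{\varpi^\sigma})}{\sup_\varpi\mathrm{Gap}(P^*_\varpi)}\ge1-\epsilon,\qquad\lim_{\sigma\downarrow0}\frac{\inf_\varpi\mathrm{var}(P^*_\varpi,f)}{\mathrm{var}(P^*_{\varpi^\sigma},f)}\ge1-\epsilon.$$

*(b) In the coordinate case, put $r_i=\frac12\sin2\theta_i$. Then*

$$A_w(z,p)=\frac{|p|^2}{\sum_ir_i(z)^2/w_i}.\tag{10}$$

*If weights $\varpi^\sigma$ satisfy $\sigma^2\mathrm{var}(P^*_{\varpi^\sigma},f)\to V^\star(f)$ for one test function with $f(Z)\ne\mu f$ almost surely, then $\bar\varpi^\sigma\to w^\star$ weakly.*

*Proof.* (a) For tangent $c$, the Cauchy–Schwarz inequality gives $R_w(z,c)\ge(\sum_is_i|c_i|)^2\ge\beta^2|J(c)|^2$. The equality case of (6) then yields $A_w\le|p|^2/\beta^2$ for positive $w$, and (5) extends this to all $w$. For $w^\star$, the reverse inequality is (6) with $c=\langle p,\tau\rangle c^\star/\beta^2$. Thus $\lambda^\star=\lambda(w^\star)$ and $V^\star(f)=V(w^\star,f)$. The limits follow from (8) and Propositions 2(b) and 3.

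(b) The tangent vectors $c$ are now the multiples of $\tau$. This gives (10) for positive $w$, and (5) gives it for all $w$.

Let $w$ be a weak limit point of $\bar\varpi^\sigma$. By Proposition 2(a), $V(w,f)\le V(w^\star,f)$. Since $\beta$ is bounded above and away from zero, the supremum defining $V(w^\star,f)$ is attained at some $F$. Using this $F$ in $V(w,f)$ gives $\mathcal D_w(F)\ge\mathcal D_{w^\star}(F)$. By (a) and the equality case of Cauchy–Schwarz in (10), $w=w^\star$ almost everywhere on $\{F'\ne0\}$, where primes denote derivatives in arc length.

Between crossing points, the Euler–Lagrange equation says that $j=\rho F'/\beta^2$ is absolutely continuous with $j'=-\rho(f-\mu f)$. So $j'\ne0$ almost everywhere. Since $j'=0$ almost everywhere on $\{j=0\}$, that set is null. Hence $w=w^\star$ almost everywhere. ∎

**Remark 3.** By Lemma 1, the conditional standard deviation along $e_i$ is asymptotically $\sigma/s_i$. So (1) says that coordinate $i$ should be selected in proportion to $|\tau_i|/\mathrm{sd}(X_i\mid X_{-i})$, the number of conditional standard deviations it must travel per unit length of the curve. This form also holds for Gaussian noise with any fixed nonsingular covariance, because a linear map makes the noise isotropic and only changes the directions $e_i$.

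## 6 Density-based weights and Metropolis–Hastings kernels

When the geometry is unknown, [12] recommends weights proportional to the expected target density at the proposal. With Gibbs kernels as proposals, these are $\varpi_i^\sigma(x)\propto\int P_i(x,dy)\pi_\sigma(y)$. Let $\omega=(1/d,\dots,1/d)$ denote the uniform scan.

**Proposition 5.** *In the coordinate case with $d\ge4k$, these weights satisfy*

$$\limsup\sigma^{-2}\mathrm{Gap}(P^*_{\varpi^\sigma})\le\frac{100}{\sqrt{\log d}}\,\lambda(\omega),\qquad\liminf\sigma^2\mathrm{var}(P^*_{\varpi^\sigma},f)\ge\frac{\sqrt{\log d}}{100}\,V(\omega,f).$$

The constant is crude. The point is that the gain of this rule is bounded and tends to zero as $d\to\infty$, whereas the optimal gain can grow linearly in $d$ (Example 3). The proof, in Section 9.3, shows that the rule mainly responds to the current value of the noise. This does not conflict with the experiments of [12], which use random walk proposals along directions adapted to the target.

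One may also replace the Gibbs kernels by Metropolis–Hastings kernels along the same directions, as in [12, Algorithm 2]. The next bound, proved in Section 9.4, covers all choices of proposals and weights.

**Proposition 6.** *Let $K_\sigma$ be any $\pi_\sigma$-reversible kernels such that $K_\sigma(x,\cdot)$ is concentrated on $\bigcup_i(x+\mathbb Re_i)$. With $M_n=4(1+\log n)$,*

$$\limsup\sigma^{-2}\mathrm{Gap}(K_\sigma)\le M_n\lambda^\star,\qquad\liminf\sigma^2\mathrm{var}(K_\sigma,f)\ge V^\star(f)/M_n.$$

## 7 Examples

All examples concern the coordinate case. The *gain* is the ratio $V(\omega,f)/V^\star(f)$.

**Example 2 (arcs).** Let $\mathsf Z$ be an arc without crossings, parametrized by length $t$, and put $\Phi(t)=\int_0^t(f-\mu f)\rho$. Then $\mathrm{cov}_\mu(f,F)=-\int\Phi F'\,dt$. Maximizing pointwise in $F'$ and using (10) gives $V(w,f)=\sum_i\|r_i/\sqrt{w_i}\|^2$, with the norm taken in $L^2(2\Phi^2\rho^{-1}dt)$. The limits of $\sigma^2\mathrm{var}$ are therefore:

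| uniform scan | best constant weights | best local weights |
|:-:|:-:|:-:|
| $d\sum_i\Vert r_i\Vert^2$ | $\big(\sum_i\Vert r_i\Vert\big)^2$ | $\big\Vert\sum_ir_i\big\Vert^2$ |

The last two entries are the two sides of Minkowski's inequality. So local weights strictly beat all constant weights unless (1) is constant on $\{\Phi\ne0\}$.

**Example 3 (a smooth staircase).** Let $d\ge4$. Take the polygonal path through $0,e_1,e_1+e_2,\dots,e_1+\dots+e_d$, the continuous analogue of the example in [12], and round each corner smoothly within its own plane. Let $f$ equal arc length on the curve.

On the straight parts all $r_i$ vanish. At a corner, two of them are equal and the others vanish. Hence $d\sum_ir_i^2=\frac d2(\sum_ir_i)^2$ everywhere. This curve violates (A1), but almost every rotation of it satisfies (A1) and has no crossings (Lemma 5). By continuity of the formulas in Example 2, the gain tends to $d/2$ as the rotation tends to the identity.

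**Example 4 (random orientation).** For each $d\ge4$, take any arc, any $\mu$ and any $f$ with $\mathrm{var}_\mu f>0$, and apply a uniformly random rotation to all three. At each point, $\tau$ is then uniform on the sphere. As $d\to\infty$, we get $\sum_ir_i^2\to1$ and $d^{-1}(\sum_ir_i)^2\to2/\pi$ in probability. Both quantities lie in $[0,1]$, so by Fubini's theorem their averages along the arc have the same limits. The gain therefore tends to $\pi/2\approx1.57$ in probability, whatever the shape of the arc.

## 8 Conclusion

For Gaussian noise around a submanifold in general position, the best locally-weighted Gibbs sampler is described by a convex problem on the submanifold. On a curve the solution is explicit and requires only the tangent. A large gain over the uniform coordinate scan needs a few of the numbers $\sin2\theta_i$ to dominate the others.

Our results are limits at fixed $\mathsf Z$ and $d$. They give no rate in $\sigma$ and do not count the cost of estimating the tangent. The proof of optimality uses the Gaussian shape of the noise, through the fact that conditional variances are asymptotically constant across the noise layer. We do not know the optimum for other noise laws.

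## 9 Supplementary Material

Let $\mathcal C$ be the set of $G\in C_c^\infty(\mathbb R^d)$ that take a single value on a neighbourhood of $\{z,z'\}$, for each crossing $\{z,z'\}$. For $G\in\mathcal C$, write $g_i=\partial_iG/s_i$ on $\mathsf Z$. Put $\xi_i(z,y)=\langle N_ze_i,y\rangle/s_i(z)$ and $\xi_i=\xi_i(Z,\zeta)$. Given $Z$, each $\xi_i$ is standard normal. The lemmas used here are proved in Section 10.

### 9.1 Proof of Proposition 2

(a) By (4) and Lemma 2, for $G\in\mathcal C$,

$$\sigma^{-2}\mathcal E_{\varpi^\sigma}(G)\le\sum_i\mathbb E[\varpi_i^\sigma(X)g_i(Z)^2]+o(1)=\sum_i\int\bar\varpi_i^\sigma g_i^2\,d\mu+o(1).$$

The right side tends to $\sum_i\int w_ig_i^2\,d\mu$. Apply Lemma 3 with $M=1$.

(b) Here $\bar\varpi^\sigma\to w$ in $L^2(\mu)$, so (a) applies. By (5) and the Poincaré inequality on $\mathsf Z$, we have $0<\lambda(w)<\infty$ and $V(w,f)<\infty$. The reverse bounds rest on the following claim.

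*Claim.* Let $h_\sigma$ be bounded functions with $\pi_\sigma h_\sigma=0$ and $\mathcal E_{\varpi^\sigma}(h_\sigma)=O(\sigma^2)$. Along a subsequence, $h_\sigma(X)\to F(Z)$ in $L^2$ for some $F\in\mathcal H$, and $\liminf\sigma^{-2}\mathcal E_{\varpi^\sigma}(h_\sigma)\ge\mathcal D_w(F)$.

*Step 1: compactness.* Put $H_\sigma(z)=\mathbb Eh_\sigma(z+\sigma\zeta)$, which is centred under $\mu$. By (3), $\delta\sum_i\|h_\sigma-P_ih_\sigma\|^2\le\mathcal E_{\varpi^\sigma}(h_\sigma)$. Lemma 4 then shows that $H_\sigma$ is bounded in $H^1(\mathsf Z)$ and that $h_\sigma(X)-H_\sigma(Z)\to0$ in $L^2$.

By Rellich's theorem, a subsequence of $H_\sigma$ converges to some $F$, weakly in $H^1$ and strongly in $L^2$. If $k=1$, the convergence is uniform, and the last bound of Lemma 4 gives $F(z)=F(z')$ at crossings. So $F\in\mathcal H$.

*Step 2: a lower bound on the Dirichlet form.* Let $c\in L^2(\mu;\mathbb R^n)$ be given by (7) with $p=\nabla_{\mathsf Z}F$. Define

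$$u_i(X)=\mathbb E[c_i(Z)\langle e_i,\zeta\rangle\mid X].$$

Since $\langle e_i,\zeta\rangle$ is centred and independent of $(Z,\Pi_iX)$, we have $P_iu_i=0$ exactly. Write $\Delta_i\phi=\phi(X)-\phi(X^i)$. Gaussian integration by parts gives

$$2\int c_i\,\partial_iH_\sigma\,d\mu=\frac2\sigma\mathbb E[u_i(X)h_\sigma(X)]=\frac1\sigma\mathbb E[\Delta_iu_i\,\Delta_ih_\sigma].$$

Put $m_i=\varpi_i^\sigma(X)\wedge\varpi_i^\sigma(X^i)$. Use $xy\le\frac12m_ix^2+\frac12y^2/m_i$, sum over $i$, and recall that $J(c)\in T_z$. This yields

$$2\int\langle J(c),\nabla_{\mathsf Z}H_\sigma\rangle\,d\mu\le\sigma^{-2}\mathcal E_{\varpi^\sigma}(h_\sigma)+\frac12\sum_i\mathbb E\frac{(\Delta_iu_i)^2}{m_i}.\tag{11}$$

Let $\hat w_i=\mathbb E[w_i(Z)\mid\Pi_iX]\ge\delta$. By Lemma 1(i), $\hat w_i\to w_i(Z)$ and $u_i(X)\to c_i(Z)s_i(Z)\xi_i$ in $L^2$. In particular, $(\Delta_iu_i)^2$ is uniformly integrable. Also $\varpi_i^\sigma(X)-\hat w_i\to0$ in probability, and $\varpi_i^\sigma(X^i)-\hat w_i$ has the same law. So $1/m_i-1/\hat w_i$ is bounded and tends to zero in probability. As $\hat w_i$ is a function of $\Pi_iX$ and $P_iu_i=0$,

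$$\frac12\mathbb E\frac{(\Delta_iu_i)^2}{m_i}=\mathbb E\frac{u_i(X)^2}{\hat w_i}+o(1)\to\int\frac{s_i^2c_i^2}{w_i}\,d\mu.$$

Passing to the limit in (11) and using the equality case of (6) proves the claim.

*Step 3: conclusion.* For the gap, Proposition 1 and (2) provide bounded centred $h_\sigma$ of variance one with $\mathcal E_{\varpi^\sigma}(h_\sigma)\le\mathrm{Gap}(P^*_{\varpi^\sigma})+\sigma^3$. This is $O(\sigma^2)$ by (a). Every limit $F$ in the claim has variance one, so $\liminf\sigma^{-2}\mathrm{Gap}(P^*_{\varpi^\sigma})\ge\lambda(w)$.

For the variance, rescaling $h$ in (2) gives

$$\sigma^2\mathrm{var}(P^*_{\varpi^\sigma},f)=2\sup_h\{2\,\mathrm{cov}_{\pi_\sigma}(f,h)-\sigma^{-2}\mathcal E_{\varpi^\sigma}(h)\}+o(1).$$

Lemma 4 and the Poincaré inequality give $\mathrm{var}_{\pi_\sigma}h\le C\sigma^{-2}\mathcal E_{\varpi^\sigma}(h)$ for $\sigma\le1$. Thus the supremum is finite. Bounded centred functions that attain it within $\sigma$ satisfy $\mathcal E_{\varpi^\sigma}(h_\sigma)=O(\sigma^2)$. The claim now yields $\limsup\sigma^2\mathrm{var}(P^*_{\varpi^\sigma},f)\le V(w,f)$. ∎

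### 9.2 Proof of Proposition 3

For any $w'\in\mathcal W$, implement $(w')^\epsilon$ and let $\epsilon\downarrow0$. Proposition 2(b) and (8) give

$$\liminf\sigma^{-2}\sup_\varpi\mathrm{Gap}(P_\varpi^*)\ge\lambda(w').$$

Conversely, choose $\sigma\downarrow0$ and $\varpi^\sigma$ along which the upper limit is reached, and extract a weak limit $w$ of $\bar\varpi^\sigma$. By Proposition 2(a), the upper limit is at most $\lambda(w)$. Hence the limit exists, equals $\lambda(w)$, and $w$ is a maximizer. The same argument, with the inequalities reversed, applies to the variance.

If $c$ is a flow, (6) gives $V(w,f)\le2\int R_w(z,c)\,d\mu$ for every $w$. The choice $w_i\propto s_i|c_i|$ makes $R_w=(\sum_is_i|c_i|)^2$. So $V^\star(f)$ is at most the right side of (9).

For the converse, take any $w$. The form $\mathcal D_{w^\epsilon}$ is coercive on centred functions, so the supremum defining $V(w^\epsilon,f)$ is attained at some $F$. Define $c$ by (7) with weights $w^\epsilon$ and $p=\nabla_{\mathsf Z}F$. The Euler–Lagrange equation says that $c$ is a flow, and equality holds in (6). Therefore

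$$\frac{V(w,f)}{1-\epsilon}\ge V(w^\epsilon,f)=2\int R_{w^\epsilon}(z,c)\,d\mu\ge2\int\Big(\sum_is_i|c_i|\Big)^2d\mu.$$

Letting $\epsilon\downarrow0$ proves (9) with an infimum. It is attained, because the flows form a closed affine subspace of $L^2$ on which the cost is convex, continuous and coercive. ∎

### 9.3 Proof of Proposition 5

Let $z$ and $y_\sigma\to y$ be as in Lemma 1. By (12) with $L=I$ and $\psi=1$, the quantity $\sigma^{d-k}\pi_\sigma(z+\sigma y_\sigma)$ tends to a positive constant times $\rho(z)e^{-|N_zy|^2/2}$. Also $\sigma^{d-k}\pi_\sigma$ is uniformly bounded, because balls of radius $r$ have $\mu$-measure $O(r^k)$.

By Lemma 1(ii), in the limit $P_i$ replaces the coordinate $\xi_i(z,y)$ of $N_zy$ along the unit vector $N_ze_i/s_i$ by an independent standard normal variable $\xi'$. Hence $\sigma^{d-k}P_i\pi_\sigma(z+\sigma y_\sigma)$ tends to $e^{\xi_i(z,y)^2/2}$ times a positive factor that does not depend on $i$. Thus

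$$\varpi_i^\sigma(z+\sigma y_\sigma)\to W_i:=\frac{e^{\xi_i(z,y)^2/2}}{\Sigma},\qquad\Sigma=\sum_je^{\xi_j(z,y)^2/2}.$$

Now take $y=\zeta$, and let $W_i'$ be the value of $W_i$ after the replacement. Lemma 1(ii) and the $L^4$ bound of Lemma 2 give, for $G\in\mathcal C$,

$$\sigma^{-2}\mathcal E_{\varpi^\sigma}(G)\to\sum_i\int v_ig_i^2\,d\mu,\qquad v_i(z)=\tfrac12\mathbb E[(W_i\wedge W_i')(\xi_i-\xi')^2\mid Z=z].$$

Condition on $Z=z$ from now on. The pairs $(W_i,\xi_i)$ and $(W_i',\xi')$ are exchangeable, and $\mathbb E[\xi'^2;|\xi'|\ge t]\le(1+t)e^{-t^2/2}$. So

$$v_i\le4\,\mathbb E[W_i\xi'^2;|\xi'|\ge|\xi_i|]\le4\,\mathbb E\frac{1+|\xi_i|}{\Sigma}\le8\,(\mathbb E\Sigma^{-2})^{1/2}.$$

Since $\sum_j(1-s_j^2)=k$, the set $\mathcal I=\{j:s_j^2\ge1/2\}$ has at least $d-2k\ge d/2$ elements. Put $t^2=\frac12\log d$ and $\Sigma'=\sum_{j\in\mathcal I}e^{\xi_j^2/2}\mathbf 1\{|\xi_j|\le t\}$. Then $\mathbb E\Sigma'\ge dt/\sqrt{2\pi}$.

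The correlation of $\xi_j$ and $\xi_l$ is $(N_z)_{jl}/(s_js_l)$. By Hermite expansion, the covariance of an even function evaluated at $\xi_j$ and at $\xi_l$ is at most its variance times the square of this correlation. Hence $\mathrm{var}\,\Sigma'\le4e^{t^2}\sum_{j,l}(N_z)_{jl}^2\le4d^{3/2}$. As $\Sigma\ge\max(d,\Sigma')$, Chebyshev's inequality gives

$$\mathbb E\Sigma^{-2}\le\frac4{(\mathbb E\Sigma')^2}+\frac{\mathbb P(\Sigma'<\mathbb E\Sigma'/2)}{d^2}\le\frac{4+16d^{-1/2}}{(\mathbb E\Sigma')^2}\le\frac{48\pi}{d^2\log d}.$$

Thus $v_i\le100/(d\sqrt{\log d})$. Apply Lemma 3 with $w=\omega$ and $M=100/\sqrt{\log d}$. ∎

### 9.4 Proof of Proposition 6

Let $q_i^\sigma(x)=K_\sigma(x,(x+\mathbb Re_i)\setminus\{x\})$, so that $\sum_iq_i^\sigma\le1$. If $y\in x+\mathbb Re_i$, then $P_iG(x)=P_iG(y)$, and so

$$(G(x)-G(y))^2\le2(G-P_iG)(x)^2+2(G-P_iG)(y)^2.$$

Reversibility and Lemma 2 give, for $G\in\mathcal C$,

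$$\sigma^{-2}\mathcal E_{K_\sigma}(G)\le2\sigma^{-2}\sum_i\mathbb E[q_i^\sigma(X)(G-P_iG)(X)^2]=\sum_i\int v_i^\sigma g_i^2\,d\mu+o(1),$$

where $v_i^\sigma(Z)=2\,\mathbb E[q_i^\sigma(X)\xi_i^2\mid Z]$.

Since $\mathbb P(\max_i\xi_i^2>t\mid Z)\le ne^{-t/2}$, we have $\sum_iv_i^\sigma\le2\,\mathbb E[\max_i\xi_i^2\mid Z]\le M_n$. Every weak limit point of $v^\sigma$ is therefore bounded componentwise by $M_nw$ for some $w\in\mathcal W$. Apply Lemma 3 along the corresponding subsequences. ∎

## 10 Technical Lemmas

Secants of $\mathsf Z$ between nearby points are almost tangent. So by (A1) and compactness, $|\Pi_i(z-z')|\ge a|z-z'|$ on a neighbourhood of the diagonal of $\mathsf Z\times\mathsf Z$, for some $a>0$. We use this in the first two lemmas.

**Lemma 1.** *Let $z\in\mathsf Z$ belong neither to the boundary nor to a crossing. Let $y_\sigma\to y$ in $\mathbb R^d$ and $L\in\{I,\Pi_1,\dots,\Pi_n\}$. For continuous $\psi$ of polynomial growth, with $u=(z'-z)/\sigma$ on the left,*

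$$\sigma^{-k}\int\psi(u)e^{-|L(y_\sigma-u)|^2/2}\mu(dz')\to\rho(z)\int_{T_z}\psi(u)e^{-|L(y-u)|^2/2}du.\tag{12}$$

*Moreover:*

*(i) For $c\in L^2(\mu)$, we have $\mathbb E[c(Z)\mid LX]\to c(Z)$ and $\mathbb E[c(Z)\langle e_i,\zeta\rangle\mid X]\to c(Z)s_i(Z)\xi_i$ in $L^2$.*

*(ii) If $z+\sigma(y_\sigma+\ell e_i)$ has law $P_i(z+\sigma y_\sigma,\cdot)$, then $\ell$ converges in law, with all moments, to $(\xi'-\xi_i(z,y))/s_i(z)$, where $\xi'\sim\mathcal N(0,1)$.*

*Proof.* Since $z$ is in no crossing, $|L(z'-z)|\ge a_z|z'-z|$ for all $z'\in\mathsf Z$ and some $a_z>0$. The part of the integral outside a fixed neighbourhood of $z$ is therefore exponentially small. Inside it, write $\mathsf Z$ as a graph over $T_z$ and rescale by $\sigma$. The same bound provides a Gaussian majorant, and dominated convergence gives (12).

By Bayes' formula, conditionally on $LX=L(z+\sigma y_\sigma)$, the vector $U=(Z-z)/\sigma$ thus converges in law, with all moments. Its limit has density proportional to $e^{-|L(y-u)|^2/2}$ on $T_z$.

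(i) For $L=I$ we have $\zeta=y_\sigma-U$, whose conditional mean tends to $N_zy$. For continuous $c$, both limits in (i) therefore hold almost surely. They hold in $L^2$ because the variables are bounded in $L^4$. All the maps involved, including the limits, are contractions from $L^2(\mu)$ to $L^2$, so the general case follows by density.

(ii) Given $\Pi_iX$, the variable $\langle e_i,\zeta\rangle$ is standard normal and independent of $U$, and $\ell=\langle e_i,U+\zeta-y_\sigma\rangle$. The limiting density of $(U,\ell)$ is thus proportional to $e^{-|y+\ell e_i-u|^2/2}$. Integrating over $u\in T_z$ leaves $e^{-|N_z(y+\ell e_i)|^2/2}$, which is proportional in $\ell$ to $e^{-(s_i\ell+\xi_i(z,y))^2/2}$. ∎

**Lemma 2.** *For $G\in\mathcal C$, the variables $(G(X)-G(X^i))/\sigma$ are bounded in $L^4$. Moreover,*

$$\sigma^{-2}\mathrm{var}(G(X)\mid\Pi_iX)\to g_i(Z)^2\ \text{ in }L^1,\qquad\sigma^{-1}(G-P_iG)(X)\to g_i(Z)\xi_i\ \text{ in }L^2.$$

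*Proof.* We first check that $|G(z)-G(z')|\le C|\Pi_i(z-z')|$ on $\mathsf Z\times\mathsf Z$. Near the diagonal, this holds because $G$ is Lipschitz. Near a crossing the left side vanishes. Elsewhere $|\Pi_i(z-z')|$ is bounded away from zero.

Since $\Pi_i(Z-Z^i)=\sigma\Pi_i(\zeta^i-\zeta)$, it follows that $|G(X)-G(X^i)|\le C'\sigma(|\zeta|+|\zeta^i|)$. This is the $L^4$ bound. Next,

$$\sigma^{-1}\{G(z+\sigma y+\sigma\ell e_i)-G(z+\sigma y)\}=\ell\,\partial_iG(z)+O\big(\sigma|\ell|(|y|+|\ell|)\big).$$

By Lemma 1(ii), both limits hold almost surely. The $L^4$ bound supplies uniform integrability. ∎

**Lemma 3.** *Let $K_\sigma$ be $\pi_\sigma$-reversible, $w\in\mathcal W$ and $M>0$. Suppose that, along a sequence $\sigma\downarrow0$,*

$$\limsup\sigma^{-2}\mathcal E_{K_\sigma}(G)\le M\,Q_w(G),\qquad Q_w(G):=\sum_i\int w_ig_i^2\,d\mu,$$

*for all $G\in\mathcal C$. Then $\limsup\sigma^{-2}\mathrm{Gap}(K_\sigma)\le M\lambda(w)$ and $\liminf\sigma^2\mathrm{var}(K_\sigma,f)\ge V(w,f)/M$.*

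*Proof.* Taking $h=G$ and $h=G/(M\sigma^2)$ in (2) gives the respective bounds $MQ_w(G)/\mathrm{var}_\mu G$ and $\frac2M\{2\,\mathrm{cov}_\mu(f,G)-Q_w(G)\}$. So it suffices to approximate each $F\in\mathcal H$ in $L^2(\mu)$ by functions $G\in\mathcal C$ with $\limsup Q_w(G)\le\mathcal D_w(F)$.

Let $b\in L^2(\mu)$ be the minimizing normal field for the weights $w^\epsilon$ and $p=\nabla_{\mathsf Z}F$. Then

$$\sum_i\int\frac{w_i}{s_i^2}\langle\nabla_{\mathsf Z}F+b,e_i\rangle^2d\mu\le\frac{\mathcal D_{w^\epsilon}(F)}{1-\epsilon}.$$

By (5), the right side tends to $\mathcal D_w(F)$ as $\epsilon\downarrow0$. It remains to approximate $(F,\nabla_{\mathsf Z}F+b)$ by $(G,\nabla G)$ in $L^2(\mu)$.

Smooth functions on $\mathsf Z$ that take a single value near each crossing are dense in $\mathcal H$. For $k\ge2$, this holds because finite sets have zero $H^1$-capacity. For $k=1$, cut off $F-F(z)$ in a small interval around each crossing point $z$, then mollify. Smooth normal fields that vanish near the crossing points are dense among $L^2$ normal fields.

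For such smooth $F$ and $b$, extend $\mathsf Z$, $F$ and $b$ slightly past the boundary, keeping these properties. Set $G(z+y)=F(z)+\langle b(z),y\rangle$ for small $y\perp T_z$, and multiply by a cutoff equal to one near $\mathsf Z$. Then $G\in\mathcal C$, and on $\mathsf Z$ we have $G=F$ and $\nabla G=\nabla_{\mathsf Z}F+b$. ∎

**Lemma 4.** *For bounded Borel $h$, put $H(z)=\mathbb Eh(z+\sigma\zeta)$ and $S(h)=\sum_i\|h-P_ih\|_{L^2(\pi_\sigma)}^2$. Then*

$$\kappa\sigma^2\int|\nabla H|^2d\mu\le S(h),\qquad\kappa\,\mathbb E(h(X)-H(Z))^2\le S(h).$$

*If $k=1$ and $\sigma\le1$, then $|H(z)-H(z')|^2\le CS(h)/\sigma$ at each crossing, with $C$ independent of $h$ and $\sigma$.*

*Proof.* The variable $P_ih(z+\sigma\zeta)$ depends only on $\Pi_i\zeta$. Hence $\sigma\partial_iH(z)=\mathbb E[\langle e_i,\zeta\rangle(h-P_ih)(z+\sigma\zeta)]$. Apply Cauchy–Schwarz, integrate in $z$ and sum over $i$ to obtain the first bound.

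For the second, we use the Gaussian Efron–Stein inequality

$$\kappa\,\mathrm{var}\,\phi(\zeta)\le\sum_i\mathbb E\big(\phi(\zeta)-\mathbb E[\phi(\zeta)\mid\Pi_i\zeta]\big)^2.$$

In the coordinate case this is [7]. In general it follows by the Hermite argument of [1]. On the chaos of order $m\ge1$, identified with symmetric $m$-tensors, conditioning on $\Pi_i\zeta$ acts as $\Pi_i^{\otimes m}$, and

$$\sum_i(I-\Pi_i^{\otimes m})\succeq\sum_ie_ie_i^T\otimes I^{\otimes(m-1)}\succeq\kappa I.$$

Apply the inequality to $\phi=h(z+\sigma\,\cdot)$. Replacing $\mathbb E[\phi(\zeta)\mid\Pi_i\zeta]$ by $P_ih(z+\sigma\zeta)$ can only increase the right side. Integrating in $z$ gives the second bound.

Finally, let $\Pi_iz=\Pi_iz'$ and $\phi=h-P_ih$. Then $H(z)-H(z')=\mathbb E\phi(z+\sigma\zeta)-\mathbb E\phi(z'+\sigma\zeta)$. If $|z''-z|\le\sigma$, the likelihood ratio of $\mathcal N(z,\sigma^2I)$ to $\mathcal N(z'',\sigma^2I)$ has second moment at most $\mathrm e$. So

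$$(\mathbb E\phi(z+\sigma\zeta))^2\le\mathrm e\,\mathbb E[\phi(z''+\sigma\zeta)^2].$$

Average over these $z''$ with respect to $\mu$. They have measure at least a constant times $\sigma$, so the left side is at most $C\|\phi\|^2/\sigma$. The same holds at $z'$. ∎

**Lemma 5.** *Let $d\ge2k+1$, without assuming (A1) or (A2). Almost every unit vector $e$ is nowhere tangent to $\mathsf Z$ and is parallel to finitely many secants. If $d\ge2k+2$, almost every $e$ is parallel to none.*

*Proof.* The unit tangent vectors are the smooth image of a manifold of dimension $2k-1<d-1$, so they form a null subset of the sphere. The map $(z,z')\mapsto(z-z')/|z-z'|$ is smooth on the $2k$-dimensional set of distinct pairs, and its image is null if $d\ge2k+2$.

If $d=2k+1$, the pairs containing a boundary point have a null image. By Sard's theorem, almost every $e$ is a regular value and so has a discrete preimage. If $e$ is nowhere tangent, this preimage stays away from the diagonal. It is then compact, and hence finite. ∎

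## References

[1] Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.* **24** 122–140.

[2] Beckmann, M. (1952). A continuous model of transportation. *Econometrica* **20** 643–660.

[3] Beskos, A., Roberts, G., Thiery, A. and Pillai, N. (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* **28**. arXiv:1510.02577.

[4] Chimisov, C., Łatuszyński, K. and Roberts, G. O. (2018). Adapting the Gibbs sampler. arXiv:1801.09299.

[5] Cui, T., Tong, X. and Zahm, O. (2024). Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554.

[6] Dal Maso, G. (1993). *An Introduction to Γ-Convergence*. Birkhäuser, Boston.

[7] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

[8] Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23** 255–262.

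[9] Gerencsér, B. (2017). Mixing time of an unaligned Gibbs sampler on the square. arXiv:1706.08694.

[10] Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

[11] Levine, R. A. and Casella, G. (2006). Optimizing random scan Gibbs samplers. *J. Multivariate Anal.* **97** 2071–2100.

[12] Maire, F. and Vandekerkhove, P. Markov kernels local aggregation for noise vanishing distribution sampling. arXiv:1806.09000.

[13] Power, S. (2026). Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408.
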